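# Sharp Entropy Dissipation for Inverse Sampling with Stochastic Interpolants

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative filters for data assimilation must balance a learned prior against a forecast. In the DAISI filter of Andrae et al., a noise level $\epsilon$ controls this balance. The forecast is known to be forgotten exponentially fast in $\epsilon$ under a uniform log-Sobolev inequality, which realistic priors rarely satisfy. We prove an entropy dissipation inequality that holds for every prior of finite variance and contains the known bound as a special case. We then determine the rate of forgetting. For bounded priors, the log-Sobolev constant can be replaced by the time-integrated spectral gap. This exponent can be larger by an arbitrary factor, and it is exact for bounded densities on the line. For unbounded priors, we find the worst-case exponent in every tail class up to universal constants. For tails of order $r^{-\nu}$, the worst-case residual entropy has order exactly $(\epsilon\log^{3/2}\epsilon)^{-\nu}$. We also prove that forgetting persists when the inversion is stopped early, a case that was left open.

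## 1 Introduction

A filter estimates the hidden state of a dynamical system by alternating between a forecast and an update from new observations. The forecast carries everything learned from earlier data, so it matters how much of it survives each update.

DAISI (Andrae et al., 2026) performs the update with a generative model of a stationary prior $\mathbb P_\infty$. It sends the forecast $\hat\pi$ backward through a generative SDE to a time $t_{\min}$, then forward through an SDE guided by the observation $y$. Both SDEs have noise level $\epsilon$. If the forecast were discarded entirely, the output would be the static posterior $\mathbb P^y_\infty$.

Let $\pi_\epsilon$ be the output when $t_{\min}=0$. Proposition E.1 of Andrae et al. states that
$$
\mathrm{KL}(\pi_\epsilon\,\|\,\mathbb P_\infty^y)\le e^{-4\lambda\epsilon}\,\mathrm{KL}(\hat\pi\,\|\,\mathbb P_\infty), \tag{1}
$$
provided all marginals of both interpolants satisfy a log-Sobolev inequality (LSI) with constant $\lambda$. Its authors point out that this hypothesis is usually unrealistic. They expect similar behaviour for $t_{\min}>0$, the setting of most of their experiments, but do not prove it. The estimate of Schaeffer et al. (2025), applied to each SDE, improves (1) by integrating the LSI constants over time. It gives no contraction along a heavy-tailed interpolant, and it leaves open whether LSI constants give the right rate.

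### 1.1 Contributions

We strengthen these results in four ways.

(i) **Arbitrary priors.** A version of (1) holds with no functional inequality assumed on the prior (Theorem 3.1).

(ii) **The exact exponent.** For bounded priors, entropy contracts at the spectral-gap rate, uniformly over all forecasts of finite entropy. A matching lower bound holds on the line and for products (Theorem 3.2).

(iii) **Sharp rates in every tail class.** Upper and lower bounds show how heavy tails slow forgetting (Theorem 3.3).

(iv) **Partial inversion.** Forgetting holds for every $t_{\min}<1$, although (1) itself fails when $t_{\min}>0$ (Theorem 3.4).

## 2 Preliminaries

Throughout, $c$ and $C$ are positive constants that may change from line to line. They are universal unless stated otherwise.

### 2.1 Stochastic Interpolants

Let $\alpha,\beta\in C^2([0,1])$ be positive on $(0,1)$, with $\alpha_0=\beta_1=1$ and $\alpha_1=\beta_0=0$. Let $X\sim\mu$ have finite second moment on $\mathbb R^d$, and let $G$ be an independent standard Gaussian vector. The interpolant of $\mu$ (Albergo et al., 2023) has marginals $\rho_t=\mathrm{Law}(\alpha_tG+\beta_tX)$, with densities $p_t$ for $t<1$. Its drift and score are
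$$
b_t(z)=\mathbb E[\dot\alpha_tG+\dot\beta_tX\mid z],\qquad s_t(z)=\nabla\log p_t(z)=-\alpha_t^{-1}\mathbb E[G\mid z],
$$
where we condition on $\alpha_tG+\beta_tX=z$. For $\epsilon>0$, the forward and backward SDEs
$$
dz_t=(b_t+\epsilon s_t)\,dt+\sqrt{2\epsilon}\,dW_t,\qquad dz_t=(b_t-\epsilon s_t)\,dt+\sqrt{2\epsilon}\,d\widehat W_t \tag{2}
$$
both preserve these marginals. Appendix A constructs their solutions up to $t=1$, also for singular $\mu$.

We write $u_t=\beta_t/\alpha_t$. The *linear* interpolant is $\alpha_t=1-t$, $\beta_t=t$. For it, $du=dt/\alpha_t^2$.

### 2.2 Inverse Sampling

Let $\mathbb P^y_\infty\propto p(y|\cdot)\,\mathbb P_\infty$. We assume that both measures have finite second moments and that drifts and scores are exact. A superscript $y$ marks quantities belonging to the interpolant of $\mathbb P_\infty^y$.

The DAISI update starts from a forecast $\hat\pi=f\,\mathbb P_\infty$. It runs the backward SDE of $\mathbb P_\infty$ from $1$ to $t_{\min}$, then the forward SDE of $\mathbb P^y_\infty$ from $t_{\min}$ to $1$. We denote the output law by $\pi_{t_{\min},\epsilon}$, so that $\pi_\epsilon=\pi_{0,\epsilon}$. The best possible factor in (1) is
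$$
\eta(\epsilon)=\sup\left\{\frac{\mathrm{KL}(\pi_\epsilon\|\mathbb P^y_\infty)}{\mathrm{KL}(\hat\pi\|\mathbb P_\infty)}\;:\;0<\mathrm{KL}(\hat\pi\|\mathbb P_\infty)<\infty\right\}\le1 .
$$

### 2.3 Functional Inequalities

The LSI constant $\lambda(\rho)$ and the spectral gap $\gamma(\rho)$ are the largest numbers, possibly zero, for which
$$
2\lambda(\rho)\,\mathrm{Ent}_\rho(h)\le\int\frac{|\nabla h|^2}{h}\,d\rho,\qquad \gamma(\rho)\,\mathrm{Var}_\rho(h)\le\int|\nabla h|^2d\rho
$$
for all smooth $h$, positive in the first inequality. Linearizing the LSI and testing with linear functions gives $\lambda(\rho_t)\le\gamma(\rho_t)\le\alpha_t^{-2}$. Both constants are upper semicontinuous in $t$, hence measurable. We use the following known bound.

**Lemma 2.1** (Chen et al., 2021, Theorem 2 of the arXiv version). *Let $X'$ be an independent copy of $X$. If $\mathbb E\exp(2u_t^2|X-X'|^2)\le A$, then*
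$$
\lambda(\rho_t)^{-1}\le3(2+A)(1+\log A)\,\alpha_t^2 .
$$

Let $\varphi(x)=x\log x-x+1$, so that $\mathrm{KL}(f\rho\|\rho)=\int\varphi(f)\,d\rho$. We will use the elementary inequalities
$$
\frac{x^2}{2+2x/3}\le\varphi(1+x)\le x^2,\qquad x\ge-1. \tag{3}
$$

## 3 Results

### 3.1 Is the forecast forgotten for every prior?

A probability measure $\mu'$ is a *$\delta$-core* of $\mu$ if $(1-\delta)\mu'\le\mu$. An example is $\mu$ conditioned on a ball of mass at least $1-\delta$. For a density $f$ with respect to $\rho$, define
$$
\mathcal T_\delta(f)=\inf_{a\ge0}\Big\{\delta a+\int(\varphi(f)-a)_+\,d\rho\Big\}.
$$
This is the entropy carried by the worst $\delta$-fraction of $\rho$. If $f$ has finite entropy, then $\mathcal T_\delta(f)\to\mathcal T_0(f)=0$ as $\delta\to0$.

**Theorem 3.1.** *Let $0\le\delta\le1/7$. Choose $\delta$-cores of $\mathbb P_\infty$ and $\mathbb P_\infty^y$, and let $\lambda_t,\lambda_t^y\ge0$ be the LSI constants along their interpolants. Put $\Lambda=2\epsilon\int_0^1(\lambda_t+\lambda_t^y)\,dt$. Every forecast $\hat\pi=f\,\mathbb P_\infty$ of finite entropy satisfies*
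$$
\mathrm{KL}(\pi_\epsilon\|\mathbb P^y_\infty)\le e^{-\Lambda}\,\mathrm{KL}(\hat\pi\|\mathbb P_\infty)+2(1-e^{-\Lambda})\,\mathcal T_\delta(f). \tag{4}
$$
*In particular, $\mathrm{KL}(\pi_\epsilon\|\mathbb P^y_\infty)\to0$ as $\epsilon\to\infty$, for every prior.*

The case $\delta=0$ recovers (1) and its time-integrated form. The cores enter only the analysis: the SDEs still use the scores of the full measures.

### 3.2 What is the exact exponent?

The invariant measure of a dissipative system is often supported on a compact attractor. For such priors, LSI constants can greatly underestimate the rate. Define
$$
\gamma_t=\gamma(\rho_t),\qquad\gamma_t^y=\gamma(\rho^y_t),\qquad\Gamma=\int_0^1(\gamma_t+\gamma_t^y)\,dt .
$$

**Theorem 3.2.** *Suppose the support of $\mathbb P_\infty$ has diameter $D\in(0,\infty)$.*

*(a) In every dimension, for all $\theta\in(0,1]$ and $T\in(0,1)$,*
$$
\eta(\epsilon)\le C\exp\Big(\frac{3D^2}{\theta}\max_{t\le T}u_t^2-\frac{2\epsilon}{1+\theta}\int_0^T(\gamma_t+\gamma^y_t)\,dt\Big).
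$$
*Consequently, $\liminf_{\epsilon\to\infty}-\epsilon^{-1}\log\eta(\epsilon)\ge2\Gamma$.*

*(b) If $d=1$ and $\mathbb P_\infty,\mathbb P_\infty^y$ have bounded densities, then*
$$
\lim_{\epsilon\to\infty}-\frac1\epsilon\log\eta(\epsilon)=2\Gamma .
$$
*The same holds for the $d$-fold products of such a pair.*

Since $\gamma\ge\lambda$, this exponent is never smaller than the LSI exponent. Section 4.1 shows that their ratio can be arbitrarily large.

### 3.3 What slows forgetting down?

**Effect of the tails.** Let $(r_v)_{v\ge1}$ be positive and nondecreasing. Let $\mathcal P(r)$ be the class of priors, in any dimension, with
$$
\mathbb P_\infty(|x|>r_v)\le e^{-v}\qquad\text{for all }v\ge1 .
$$
Let $\mathcal R(\epsilon)$ be the supremum of $\mathrm{KL}(\pi_\epsilon\|\mathbb P^y_\infty)$ over priors in $\mathcal P(r)$, likelihoods, and forecasts with $\hat\pi\le2\,\mathbb P_\infty$. Define
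$$
\mathcal E(\epsilon)=\inf_{v\ge1}\Big\{v+\frac{\epsilon\sqrt v}{r_v}\Big\}.
$$

**Theorem 3.3.** *Consider the linear interpolant.*

*(a) For every profile $r$ and every $\epsilon>0$,*
$$
c\,e^{-C\mathcal E(\epsilon)}\le\mathcal R(\epsilon)\le C\,e^{-c\,\mathcal E(\epsilon)} .
$$

*(b) For polynomial tails, $r_v=e^{v/\nu}$ with $\nu>0$, and all sufficiently large $\epsilon$,*
$$
c_\nu\,(\epsilon\log^{3/2}\epsilon)^{-\nu}\le\mathcal R(\epsilon)\le C_\nu\,(\epsilon\log^{3/2}\epsilon)^{-\nu}.
$$

*(c) Let $\sigma=\sup_v r_v/\sqrt v$. If $\sigma<\infty$, then $\eta(\epsilon)\le e^{-c\epsilon/\sigma}$ throughout $\mathcal P(r)$. If $\sigma=\infty$, then for every $\epsilon$ the supremum of $\eta(\epsilon)$ over $\mathcal P(r)$ and likelihoods equals $1$.*

The case $\sigma<\infty$ in (c) is essentially known, by combining Schaeffer et al. (2025) with Lemma 2.1. Our contribution to (c) is the converse. It shows that the remainder in (4) cannot be dropped in any class with heavier than Gaussian tails.

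**Effect of $t_{\min}$.** When $t_{\min}>0$, the two interpolants no longer share a marginal at the turning point. The guided SDE must remove this mismatch as well.

**Theorem 3.4.** *Fix $t_{\min}\in(0,1)$ and let $\epsilon\to\infty$.*

*(a) For every prior and every $\hat\pi=f\,\mathbb P_\infty$, we have $\pi_{t_{\min},\epsilon}\to\mathbb P^y_\infty$ in total variation. If $f$ is bounded and $\mathrm{KL}(\mathbb P_\infty\|\mathbb P_\infty^y)<\infty$, then also $\mathrm{KL}(\pi_{t_{\min},\epsilon}\|\mathbb P^y_\infty)\to0$.*

*(b) Suppose the prior has bounded support, on which $p(y|\cdot)$ is bounded away from zero. Then every forecast of finite entropy satisfies*
$$
\liminf_{\epsilon\to\infty}-\frac1\epsilon\log\mathrm{KL}(\pi_{t_{\min},\epsilon}\|\mathbb P^y_\infty)\ge2\int_{t_{\min}}^1\gamma_t^y\,dt .
$$

*(c) Suppose in addition that $d=1$, that $\mathbb P_\infty^y$ has a bounded density, and that $p(y|\cdot)$ is strictly monotone on the support. Then for $\hat\pi=\mathbb P_\infty$ the limit in (b) exists and equality holds.*

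In (c), the right side of (1) is zero while the output divergence is positive. Thus (1) cannot extend verbatim to $t_{\min}>0$.

### 3.4 Related Works

The bound (1) uses the entropy method of Bakry & Émery (1985). Nie et al. (2024) applied this method to diffusion-based editing. The closest result to ours is Theorem 2 of Schaeffer et al. (2025), which allows general noise schedules and time-dependent LSI constants for sub-Gaussian data. Cao et al. (2023) study the large-noise limit under strong log-concavity, and Strasman et al. (2026) study forgetting in weighted total variation. Wikingsson et al. (2026) extend DAISI to windows of states.

Decay of the $\chi^2$ divergence at the spectral-gap rate is classical, and Halmos & Hanin (2026) prove a version for annealed Langevin dynamics. Such bounds require finite initial $\chi^2$ divergence and do not control $\eta(\epsilon)$. We obtain uniformity in entropy by applying the hypercontractivity argument of Gross (1975) to each level set of the forecast density.

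Theorem 3.1 builds on weak functional inequalities (Röckner & Wang, 2001; Cattiaux et al., 2007). Huang et al. (2024) derive such inequalities from closeness in total variation. The remainder $\mathcal T_\delta$ lets us treat unbounded densities. The proof of Theorem 3.3(b) uses the spectral-profile idea (see Goel et al., 2006). Our lower bounds use the forward–backward decomposition of Lyons & Zheng (1988) and a gradient bound of the type found in Bakry & Ledoux (1996).

## 4 Examples

### 4.1 A Truncated Exponential Prior

Take the linear interpolant and $\mathbb P_\infty^y=\mathbb P_\infty\propto e^{-x}\mathbf 1_{[0,R]}\,dx$, with $R>2$. This describes an unobserved coordinate that is independent of the observed ones. The prior is log-concave and bounded, so it satisfies the hypothesis of (1).

Its spectral gap is $1/4+\pi^2/R^2$. Poincaré constants are subadditive under convolution, so $\gamma_t^{-1}\le(1-t)^2+4t^2$.

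On the other hand, $\mathbb Ee^{2X}=e^R$ and $\mathbb EX\le1$. Herbst's bound $\log\mathbb Ee^{a(z_t-\mathbb Ez_t)}\le a^2/(2\lambda(\rho_t))$ at $a=2/t$ therefore gives
$$
\lambda(\rho_t)^{-1}\ge(1-t)^2+t^2(R-2)/2 .
$$
Since $\int_0^1((1-t)^2+k^2t^2)^{-1}dt=\pi/(2k)$, we obtain the following exponents.

| Bound | Coefficient of $\epsilon$ in the exponent |
|---|---|
| Uniform LSI, as in (1) | at most $8/(R-2)$ |
| Time-integrated LSI | at most $4\pi/\sqrt{2(R-2)}$ |
| Theorem 3.2 (exact) | $2\Gamma\ge\pi$ |

### 4.2 Heavy-Tailed Priors

For tails $e^{-|x|^a}$ with $0<a<2$, we have $r_v=v^{1/a}$. The two terms in $\mathcal E(\epsilon)$ balance at $v=\epsilon^{2a/(2+a)}$. Theorem 3.3 gives the following rates as $\epsilon\to\infty$.

| Tail bound | $\mathcal R(\epsilon)$ | Worst-case $\eta(\epsilon)$ |
|---|---|---|
| $e^{-r^2}$ | $\exp(-\Theta(\epsilon))$ | $\exp(-\Theta(\epsilon))$ |
| $e^{-r^a}$, $0<a<2$ | $\exp(-\Theta(\epsilon^{2a/(2+a)}))$ | $1$ |
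| $r^{-\nu}$ | $\Theta\big((\epsilon\log^{3/2}\epsilon)^{-\nu}\big)$ | $1$ |

The value $1$ is also attained by familiar priors. By Proposition C.4, Laplace priors and Student priors of finite variance have $\eta(\epsilon)=1$ for every $\epsilon$ when $\mathbb P_\infty^y=\mathbb P_\infty$.

## 5 Conclusions

As the noise grows, inverse sampling forgets the forecast for every prior of finite variance and every $t_{\min}<1$. For bounded priors, spectral gaps govern the speed. For heavy-tailed priors, rare distant modes can retain information much longer, and the tail profile determines the worst-case rate.

## 6 Limitations & Future Work

We assume exact scores, exact guidance and continuous time. The forecast must have a density with respect to the prior. The exponent $2\Gamma$ is guaranteed in all dimensions, but we prove it exact only on the line and for products. The rates in Theorem 3.3 are worst-case, so particular priors may forget faster. Finally, like (1), our results measure the distance to $\mathbb P_\infty^y$. They do not bound the bias relative to the true filtering distribution.

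## A Details on the SDEs

### A.1 The Reference Process

**Lemma A.1.** *There is a continuous Markov process $(z_t)_{t\in[0,1]}$, unique in law, that has marginals $\rho_t$ and solves both equations in (2) on $[0,1)$. For $w\in C^{1,2}$,*
$$
dw(t,z_t)=(\partial_tw+b_t\cdot\nabla w)\,dt+\sqrt{\epsilon/2}\,\big(\nabla w\cdot dW_t+\nabla w\cdot d\widehat W_t\big), \tag{5}
$$
*where the last term is a backward Itô integral.*

*Proof.* Fix $T<1$. The densities $p_t$ solve the Fokker–Planck equation of the forward SDE. On $[0,T]$, its drift is locally Lipschitz in space. By Jensen's inequality, it is square integrable against $\rho_t\,dt$.

The superposition principle (Trevisan, 2016) states that a weakly continuous probability solution of a Fokker–Planck equation with integrable coefficients is the marginal flow of a solution of the SDE. This gives existence. Local Lipschitz continuity gives uniqueness and the Markov property.

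By Föllmer (1986), a diffusion with noise $\sqrt{2\epsilon}\,dW$ and square-integrable drift $a_t$ has backward drift $a_t-2\epsilon\nabla\log p_t$. This gives the second equation in (2). Averaging the forward and backward Itô formulas cancels the terms $\pm\epsilon(s_t\cdot\nabla w+\Delta w)$ and yields (5).

Finally, take $w=z$ in (5). Since $\int_0^1\mathbb E|b_t(z_t)|\,dt<\infty$, the process converges almost surely as $t\to1$. Its limit has law $\mu$. ∎

### A.2 Evolution of Density Ratios

For $f\in L^1(\rho_{t_0})$, define
$$
f_t(z)=\mathbb E[f(z_{t_0})\mid z_t=z].
$$
As $t$ moves away from $t_0$ in either direction, we call $(f_t)$ a *run*. If $f$ is a density, then $f_t\rho_t$ is the law of the corresponding SDE started from $f\rho_{t_0}$. For $t_0=1$, this specifies the backward solution. Since $\rho_0=\rho_0^y$, the density of $\pi_\epsilon$ is obtained by two consecutive runs.

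By Jensen's inequality, $\int\chi(f_t)\,d\rho_t$ is nonincreasing along a run for every convex $\chi$. Hence so is $\mathcal T_\delta(f_t)$. Below, a dot over such a functional denotes its derivative in the direction of the run.

**Lemma A.2.** *Let $f$ be bounded, and let $\chi$ be convex and $C^2$ on a closed interval containing its range. In the interior of a run, $E_t=\int\chi(f_t)\,d\rho_t$ is locally absolutely continuous and*
$$
\dot E_t=-\epsilon\int\chi''(f_t)|\nabla f_t|^2\,d\rho_t. \tag{6}
$$

*Proof.* Let $\mathcal A$ be the generator in the direction of the run, and let $\tau$ be the elapsed time. Both $p_t$ and $f_tp_t$ solve $\partial_\tau r=\mathcal A^*r$, classically by interior parabolic regularity. The chain rule gives
$$
(\partial_\tau-\mathcal A^*)(\chi(f_t)p_t)=-\epsilon\chi''(f_t)|\nabla f_t|^2p_t .
$$
Integrate against smooth cutoffs $\zeta_n(z)=\zeta(z/n)$ increasing to $1$. The error term vanishes, because $\chi(f_t)$ is bounded and $\int|\mathcal A\zeta_n|\,d\rho_t=O(1/n)$ locally uniformly in time. ∎

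Decay estimates derived from (6) extend to the endpoints of a run by the monotonicity above.

In entropy estimates, we may assume that $f$ is bounded above and away from zero. Indeed, the normalized truncations $f^{(n)}\propto(f\vee n^{-1})\wedge n$ satisfy $f^{(n)}\to f$ and $\varphi(f^{(n)})\to\varphi(f)$ in $L^1$. Thus their entropies and remainders $\mathcal T_\delta$ converge, while the output entropy is lower semicontinuous.

## B Entropy Dissipation

### B.1 Proof of Theorem 3.1

**Proposition B.1.** *Let $0\le\delta\le1/7$, and let $\rho_t'$ be the interpolant of a $\delta$-core of $\mu$. Consider a run over an interval $I$, started from a density $f$ of finite entropy. Put $E_t=\int\varphi(f_t)\,d\rho_t$ and $\Lambda=2\epsilon\int_I\lambda(\rho'_t)\,dt$. Then*
$$
E_{\rm end}\le e^{-\Lambda}E_{\rm start}+2(1-e^{-\Lambda})\,\mathcal T_\delta(f).
$$

*Proof.* Suppose $\delta>0$. Write $\rho_t=(1-\delta)\rho_t'+\delta\rho_t''$ with $\rho_t''$ a probability measure. Let $m'$ and $m''$ be the means of $f_t$ under $\rho_t'$ and $\rho_t''$. Then
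$$
E_t=(1-\delta)\mathrm{Ent}_{\rho_t'}(f_t)+(1-\delta)\varphi(m')+\delta\int\varphi(f_t)\,d\rho_t'' . \tag{7}
$$
Set $\kappa=\delta/(1-\delta)\le1/6$ and $x=m''-1$. Since $m'=1-\kappa x\ge0$, we have $x\le1/\kappa$. By (3) and Jensen's inequality,
$$
(1-\delta)\varphi(m')\le\delta\kappa x^2\le\delta\big(2\kappa+\tfrac23\big)\varphi(m'')\le\delta\int\varphi(f_t)\,d\rho''_t .
$$
Because $\delta\rho_t''\le\rho_t$, the last expression is at most $\delta a+\int(\varphi(f_t)-a)_+\,d\rho_t$ for every $a\ge0$. It is therefore at most $\mathcal T_\delta(f_t)\le\mathcal T_\delta(f)$.

Now apply the LSI to the first term of (7), and use $(1-\delta)\rho'_t\le\rho_t$. This gives
$$
2\lambda(\rho_t')\big(E_t-2\mathcal T_\delta(f)\big)\le\int\frac{|\nabla f_t|^2}{f_t}\,d\rho_t=-\frac{\dot E_t}{\epsilon}.
$$
For $\delta=0$, this is the LSI itself. Grönwall's inequality finishes the proof. ∎

Applying the proposition to both runs gives (4), since $\mathcal T_\delta$ does not increase during the first run.

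For $\delta>0$, choose a core with bounded support. Lemma 2.1 gives $\int_0^1\lambda_t\,dt>0$, so $\limsup_{\epsilon\to\infty}\mathrm{KL}(\pi_\epsilon\|\mathbb P_\infty^y)\le2\mathcal T_\delta(f)$. Letting $\delta\to0$ completes the proof of Theorem 3.1. ∎

### B.2 Proof of Theorem 3.2(a)

We first record a defective LSI whose leading constant is nearly that of a Gaussian.

**Lemma B.2.** *If the support of $\mu$ has diameter at most $D$, then for $\theta>0$, $t<1$ and $h\ge0$,*
$$
\mathrm{Ent}_{\rho_t}(h)\le\frac{(1+\theta)\alpha_t^2}{2}\int\frac{|\nabla h|^2}{h}\,d\rho_t+\Big(1+\frac1{2\theta}\Big)u_t^2D^2\int h\,d\rho_t .
$$

*Proof.* Let $\bar x=\mathbb EX$ and $N=\mathcal N(\beta_t\bar x,\alpha_t^2I)$. The function
$$
\log\frac{d\rho_t}{dN}(z)=\log\mathbb E\exp\Big(\frac{\beta_t\langle z-\beta_t\bar x,X-\bar x\rangle}{\alpha_t^2}-\frac{u_t^2|X-\bar x|^2}{2}\Big)
$$
is at least $-u_t^2D^2/2$ by Jensen's inequality. Its gradient has norm at most $u_tD/\alpha_t$. Normalize $\int h\,d\rho_t=1$ and put $\mathcal F=\int|\nabla h|^2/h\,d\rho_t$. The Gaussian LSI gives
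$$
\mathrm{Ent}_{\rho_t}(h)\le\mathrm{KL}(h\rho_t\|N)+\tfrac12u_t^2D^2\le\tfrac12\big(\alpha_t\sqrt{\mathcal F}+u_tD\big)^2+\tfrac12u_t^2D^2 .
$$
Young's inequality gives the claim. ∎

By data processing, it suffices to treat the prior run from $T$ to $0$, followed by the posterior run from $0$ to $T$. Let $K$ be the resulting linear operator. All norms and integrals refer to the current marginal. Set
$$
B=\Big(1+\frac1{2\theta}\Big)D^2\max_{t\le T}u_t^2,\qquad\Theta=\frac{2\epsilon}{1+\theta}\int_0^T(\gamma_t+\gamma_t^y)\,dt .
$$
Let $\psi(x)=|x|\log(1+|x|)$. This function is convex and satisfies
$$
\tfrac12\psi(x)\le\varphi(1+x)\le2\psi(x)\quad(x\ge-1),\qquad\psi(x)\le\frac{|x|^q}{q-1}\quad(1<q\le2). \tag{8}
$$

**Step 1: Hypercontractivity.** Start from an exponent $q_0\in(1,2]$ and let it evolve by $\dot q=2\epsilon\gamma\,(q-1)/(1+\theta)$, where $\gamma$ is the current spectral gap. For $h$ bounded above and away from zero, the computation in Lemma A.2 gives
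$$
\frac{d}{d\tau}\log\|h_t\|_q=\frac{1}{\int h_t^q}\Big(\frac{\dot q}{q^2}\mathrm{Ent}(h_t^q)-\epsilon(q-1)\int h_t^{q-2}|\nabla h_t|^2\Big).
$$
By Lemma B.2 and $\gamma\alpha_t^2\le1$, this is at most $B\dot q/q^2$. Hence $\|h_t\|_q\le e^B\|h\|_{q_0}$. Positivity of conditional expectation extends this bound to all bounded $h$.

**Step 2: Centred functions.** We claim that every bounded $h$ of mean zero satisfies
$$
\int\psi(Kh)\le\frac{e^{2B-\Theta}}{q_0-1}\max\big\{\|h\|_{q_0}^{q_0},\,\|h\|_{q_0}^2\big\}. \tag{9}
$$
The final exponent is $q=1+(q_0-1)e^\Theta$. If $q\le2$, then (9) follows from Step 1 and (8).

Otherwise, stop when the exponent reaches $2$. At that time, $\|h_t\|_2^2\le e^{2B}\|h\|_{q_0}^2$. Over the remaining time, (6) and the spectral gap multiply $\|h_t\|_2^2$ by at most $e^{-\Theta}/(q_0-1)$. Since $\psi(x)\le x^2$, we again obtain (9).

**Step 3: Level sets.** Let $f\ne1$ be a bounded density and put $g=f-1$. Define
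$$
g^{(0)}=g\,\mathbf 1_{|g|\le e},\qquad g^{(k)}=g\,\mathbf 1_{e^k<|g|\le e^{k+1}}\quad(k\ge1).
$$
Let $w_0=\int(g^{(0)})^2$ and $w_k=\int|g^{(k)}|$ for $k\ge1$. Then
$$
w:=\sum_kw_k\le e\int|g|\le2e,\qquad\sum_k(k+1)w_k\le3\int\psi(g).
$$
The weights $a_k=w_k/(2w)+2^{-k-2}$ sum to one. Put
$$
h^{(k)}=\frac{g^{(k)}-\int g^{(k)}}{a_k},\qquad q^{(k)}=1+\frac1{k+1},
$$
so that $g=\sum_ka_kh^{(k)}$. Using $a_k\ge2^{-k-2}$ and $(e^{k+1}2^{k+2})^{1/(k+1)}\le4e$, we get
$$
\int|h^{(k)}|^{q^{(k)}}\le16e\,\frac{w_k}{a_k}\le64e^2 .
$$
Therefore (9) with $q_0=q^{(k)}$ gives $\int\psi(Kh^{(k)})\le Ce^{2B-\Theta}(k+1)w_k/a_k$. By convexity,
$$
\int\psi(Kg)\le\sum_ka_k\int\psi(Kh^{(k)})\le Ce^{2B-\Theta}\int\psi(g).
$$
Together with (8), this proves $\eta(\epsilon)\le Ce^{2B-\Theta}$, which implies the stated bound. For the asymptotic claim, first let $\epsilon\to\infty$, then $\theta\to0$ and $T\to1$. ∎

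**Remark B.3.** The same proof applies to a single run over any subinterval of $[0,T]$, with the corresponding integral in $\Theta$.

### B.3 Upper Bounds in Theorem 3.3

**Parts (a) and (c).** Suppose a core satisfies $\mathbb E\exp(|X|^2/(2\sigma^2))\le3$. For $u_t\le1/(\sqrt8\,\sigma)$, Lemma 2.1 applies with $A=9$. Since $du=dt/\alpha_t^2$, we obtain
$$
\int_0^1\lambda_t\,dt\ge c/\sigma. \tag{10}
$$

For (a), the assumption $f\le2$ gives $\varphi(f)\le1$ and $\mathcal T_\delta(f)\le\delta$. Thus $\mathcal R(\epsilon)\le1$, and we may assume $v:=\mathcal E(\epsilon)/2\ge2$. By the definition of $\mathcal E$, we have $r_w\le\sigma\sqrt w$ for $1\le w\le v$, where $\sigma=\epsilon/v$. Consequently,
$$
\mathbb P_\infty\big(\sigma\sqrt w<|x|\le r_v\big)\le e^{-w}\qquad\text{for all }w\ge1 .
$$
Conditioning on $|x|\le r_v$ gives an $e^{-v}$-core with
$$
\mathbb E\exp\Big(\frac{|X|^2}{2\sigma^2}\Big)\le\frac{e^{1/2}+e^{-1/2}}{1-e^{-2}}<3 .
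$$
Since $e^{-v}<1/7$, (4) and (10) give $\mathcal R(\epsilon)\le e^{-cv}+2e^{-v}$.

For (c) with $\sigma<\infty$, the same moment bound holds for the prior itself, and we take $\delta=0$.

**Part (b).** Here constants may depend on $\nu$, and $\epsilon$ is large. We index the prior run by $u$ instead of $t$. Put $g=f-1$, $L=\log\epsilon$ and $u_*=L^2/\epsilon$. By (3) and data processing, it suffices to bound $\|g_0\|_2^2$. Note that $|g_u|\le1$.

*An $L^1$ estimate.* Condition the prior on the ball of radius $1/(3u_*)$. This is a $(3u_*)^\nu$-core, and Lemma 2.1 applies with $A=e^8$ for $u\le3u_*$. Let $h$ have mean zero and $|h|\le1$. Apply Proposition B.1 and (3) to $1+h$. A run in either direction across $[u_*,2u_*]$ or $[2u_*,3u_*]$ then satisfies
$$
\|h_{\rm end}\|_2^2\le C\big(e^{-cL^2}+u_*^\nu\big)\le Cu_*^\nu .
$$
In particular, $\|g_{2u_*}\|_2^2\le Cu_*^\nu$. Now take $h=\frac12(\operatorname{sign}g_{u_*}-\int\operatorname{sign}g_{u_*})$ and run it forward from $u_*$. The Markov property gives
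$$
\|g_{u_*}\|_1=2\int g_{2u_*}h_{2u_*}\,d\rho_{2u_*}\le Cu_*^\nu .
$$
By monotonicity, $\|g_u\|_1\le Cu_*^\nu$ for all $u\le u_*$.

*Faster decay on small sets.* Let $a=\epsilon^{-\nu/2}$, $\xi_u=(|g_u|-a)_+$ and $V(u)=\int\xi_u^2\,d\rho_u$. For $0<u\le u_*$, Markov's inequality gives $\rho_u(\xi_u>0)\le\frac12\epsilon^{-\nu/3}$.

For each such $u$, condition the prior on the ball of radius $R_u=\sqrt{\nu L}/(6u)$. This is a $\delta_u$-core with $\delta_u=R_u^{-\nu}\le1/2$. Its marginal $\rho_u'$ satisfies $\rho_u'(\xi_u>0)\le\epsilon^{-\nu/3}$. Jensen's inequality and Lemma B.2 with $\theta=1$ yield
$$
\frac{\nu L}{3}\int\xi_u^2\,d\rho_u'\le\mathrm{Ent}_{\rho'_u}(\xi_u^2)\le4\alpha^2\int|\nabla\xi_u|^2d\rho_u'+\frac{\nu L}{6}\int\xi_u^2\,d\rho'_u .
$$
Multiplying by $1-\delta_u$ and using $\xi_u\le1$, we get
$$
\alpha^2\int|\nabla\xi_u|^2d\rho_u\ge\frac{\nu L}{24}\big(V(u)-\delta_u\big).
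$$
Identity (6) extends to $\chi(x)=(|x|-a)_+^2$ by monotone approximation of $\chi''$. Hence $V'(u)\ge k(V(u)-\delta_u)$ with $k=\nu\epsilon L/12$. Integrating,
$$
V(0)\le e^{-ku_*}+\int_0^\infty ke^{-ku}\Big(\frac{6u}{\sqrt{\nu L}}\Big)^\nu du\le C(\epsilon L^{3/2})^{-\nu}.
$$
Finally, $g_0^2\le\xi_0^2+2a|g_0|$, and $a\|g_0\|_1\le CL^{2\nu}\epsilon^{-3\nu/2}$ is of lower order. ∎

## C Lower Bounds

In this appendix, $d=1$. Let $\mathsf n$ and $\bar\Phi$ be the standard Gaussian density and upper tail. The isoperimetric function $\mathcal I=\mathsf n\circ\bar\Phi^{-1}$ is concave on $[0,1]$, and Gaussian tail estimates give
$$
\mathcal I(\omega)^2\le C\omega^2(1-\omega)\log(e/\omega). \tag{11}
$$
Write $S_t(z)=\rho_t((z,\infty))$. By Jensen's inequality,
$$
p_t(z)=\alpha_t^{-1}\,\mathbb E\,\mathcal I\Big(\bar\Phi\Big(\frac{z-\beta_tX}{\alpha_t}\Big)\Big)\le\alpha_t^{-1}\,\mathcal I(S_t(z)). \tag{12}
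$$

### C.1 A Comparison Principle

Consider a run started from a bounded function $g$ of mean zero, and put $F_t(z)=\int_z^\infty g_t\,d\rho_t$. Define
$$
\mathcal L=\pm(\partial_t+b_t\partial_z)-\epsilon(\partial_z^2-s_t\partial_z),
$$
with the plus sign for a forward run and the minus sign for a backward run. Testing the SDE against smooth step functions shows that $\mathcal LF=0$ in distributions, hence classically in the interior.

We have $(\partial_t+b_t\partial_z)S=0$ and $(\partial_z^2-s_t\partial_z)S=0$. Therefore, for $H\in C^2([0,1])$,
$$
\mathcal L\,H(S_t)=-\epsilon H''(S_t)\,p_t^2. \tag{13}
$$

**Lemma C.1.** *Consider a run over a closed interval $I$ on which no $\rho_t$ has atoms. Let $U\ge0$ be continuous on $I\times\mathbb R$ and $C^{1,2}$ in the interior, and let it vanish as $|z|\to\infty$, uniformly in time. Suppose $\mathcal LU\le k_tU$ with $k$ continuous. If $F\ge U$ at the start, then $F\ge e^{-\int_Ik}\,U$ at the end.*

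*Proof.* The function $F$ is continuous, and $|F|\le\|g\|_\infty\min(S,1-S)$. Let $Z=F-e^{-\int k}U$, integrating $k$ over the elapsed time $\tau$. Then $\mathcal LZ\ge0$, $Z$ is initially nonnegative, and $Z$ vanishes uniformly at spatial infinity.

If $Z$ were negative somewhere, then $e^{-\tau}Z$ would attain a negative minimum on a slightly shortened interval. At that point, $\partial_zZ=0$, $\partial_z^2Z\ge0$ and $\partial_\tau Z\le Z<0$. This contradicts $\mathcal LZ\ge0$. ∎

### C.2 Proof of Theorem 3.2(b)

**Proposition C.2.** *Let $\mu$ have a bounded density, and fix $t_0\in[0,1)$ and $\iota>0$. There is $c_0>0$, independent of $\epsilon$, with the following property. If a run across $[t_0,1]$, in either direction, starts with $F\ge A\,S(1-S)$ for some $A>0$, then it ends with*
$$
F\ge c_0A\exp\Big(-\epsilon\int_{t_0}^1\gamma_t\,dt-\epsilon\iota\Big)\,S(1-S).
$$

*Proof.* Let $J_t=p_t\circ S_t^{-1}$, extended by zero at $0$ and $1$. By (12), $J$ is jointly continuous on $[0,1)\times[0,1]$. It is bounded, because $p_t\le\min(\alpha_t^{-1},\beta_t^{-1}\|p_1\|_\infty)$. For $\kappa\in(0,1]$, define
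$$
\ell_\kappa(t)=\min_{0\ne H\in H^1_0(0,1)}\frac{\int_0^1H'^2}{\int_0^1H^2(J_t+\kappa)^{-2}} .
$$
This function of $t$ is continuous and bounded. It is the first eigenvalue of a regular Sturm–Liouville problem, so there is a positive $C^2$ minimizer $H_t$ with
$$
-H_t''\,(J_t+\kappa)^2=\ell_\kappa(t)H_t .
$$
Since $H_t$ is concave and $C^1$, it lies between two positive multiples of $\omega(1-\omega)$.

We next show that $\lim_{\kappa\downarrow0}\ell_\kappa(t)\le\gamma_t$. Let $h\ne0$ be smooth and centred under $\rho_t$, with compactly supported derivative. Define $H$ by $H(S_t(z))=\int_z^\infty h\,d\rho_t$. Integration by parts and Cauchy–Schwarz give
$$
\int_0^1H'^2=\int h^2d\rho_t=\int h'\,H(S_t)\,dz\le\Big(\int h'^2d\rho_t\Big)^{1/2}\Big(\int_0^1\frac{H^2}{J_t^2}\Big)^{1/2}.
$$
Thus the quotient of $H$ at $\kappa=0$ is at most $\int h'^2d\rho_t/\int h^2d\rho_t$. Monotone convergence and an infimum over $h$ prove the claim.

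Now make three choices, all independent of $\epsilon$.

1. Choose $\kappa$ with $\int_{t_0}^1\ell_\kappa\le\int_{t_0}^1\gamma_t+\iota/3$.
2. Choose $T\in(t_0,1)$ with $(1-T)\pi^2\sup J^2\le\iota/3$.
3. Partition $[t_0,T]$ into cells $[t_i,t_{i+1}]$ such that $J_t\le J_{t_i}+\kappa$ on each cell and the Riemann sum of $\ell_\kappa$ has error at most $\iota/3$.

On the $i$-th cell, (13) gives $\mathcal LH_{t_i}(S_t)\le\epsilon\ell_\kappa(t_i)H_{t_i}(S_t)$. On $[T,1]$, it gives $\mathcal L\sin(\pi S_t)\le\epsilon\pi^2(\sup J^2)\sin(\pi S_t)$. Apply Lemma C.1 on each piece. Every comparison function is comparable to $S(1-S)$, so the finitely many changes cost a factor independent of $\epsilon$. ∎

To prove Theorem 3.2(b), take $f=1+g$ with $g=1-2S_1$. Then $0\le f\le2$ and $F_1=S_1(1-S_1)$. Apply Proposition C.2 to both runs. At a median $x_*$ of $\mathbb P_\infty^y$, we obtain
$$
\pi_\epsilon((x_*,\infty))-\tfrac12\ge c_1e^{-\epsilon(\Gamma+2\iota)},
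$$
with $c_1>0$ independent of $\epsilon$. Pinsker's inequality and $\iota\to0$ give $\limsup-\epsilon^{-1}\log\eta(\epsilon)\le2\Gamma$. Part (a) gives the reverse bound.

For products, the spectral gaps are unchanged and the coordinates evolve independently, so it suffices to perturb one coordinate. ∎

### C.3 Lower Bounds in Theorem 3.3(a,b)

**Proposition C.3.** *Consider the linear interpolant. Let $v\ge1$, $m=e^{-v}$, $R>0$ and $\Xi=\epsilon\sqrt v/R$. Take*
$$
\mathbb P_\infty=\mathbb P^y_\infty=(1-m)\delta_0+m\delta_R,\qquad\hat\pi=(1-2m)\delta_0+2m\delta_R .
$$
*Then, for every $\theta\in[m,1]$,*
$$
\mathrm{KL}(\pi_\epsilon\|\mathbb P_\infty^y)\ge c\,m^3\theta^{-2}\exp\big(-C\,\Xi\log(e/\theta)\big).
$$

Here $\mathbb P^y_\infty=\mathbb P_\infty$ holds, for example, when the state is observed with Gaussian noise and $y=R/2$.

*Proof.* Define $H(\omega)=\theta\omega(1-\omega)/(\theta+\omega)$. Then
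$$
H''=-\frac{2\theta^2(1+\theta)}{(\theta+\omega)^3},\qquad|H'|\le1,\qquad\int_0^1H'^2\le2\max H\le2\theta .
$$
Run $g=H'(S_0)$ forward from time $0$. It has mean zero and $F_0=H(S_0)$. Put $a=uR$, the distance between the two modes in units of the noise.

**Before the modes separate: $a\le2\sqrt v$.** By (11),
$$
\frac{-H''\mathcal I^2}{H}\le C\,\frac{\theta\omega\log(e/\omega)}{(\theta+\omega)^2}\le C\log(e/\theta).
$$
Combining (12), (13) and Lemma C.1, we get at $a=2\sqrt v$
$$
F\ge e^{-C\Xi\log(e/\theta)}H(S). \tag{14}
$$

**After the modes separate: $a\ge2\sqrt v$.** Use the variables $u$ and $\zeta=z/(1-t)$. Write
$$
n_0=\mathsf n(\zeta),\qquad n_a=\mathsf n(\zeta-a),\qquad\tilde p=(1-m)n_0+mn_a,\qquad\varpi=mn_a/\tilde p .
$$
After this change of space and time, the operator becomes
$$
\mathcal L=\partial_u+R\varpi\,\partial_\zeta-\epsilon\big(\partial_\zeta^2-(a\varpi-\zeta)\partial_\zeta\big).
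$$
Let $U=\bar\Phi(\zeta-a)-\bar\Phi(\zeta)$. Direct differentiation gives
$$
\mathcal LU=(R+\epsilon a)\big((1-\varpi)n_a+\varpi n_0\big)=(R+\epsilon a)\,\frac{n_0n_a}{\tilde p}.
$$
We have $\tilde p\ge\sqrt{mn_0n_a}$ and $\sqrt{n_0n_a}=e^{-a^2/8}\,\mathsf n(\zeta-a/2)$. Since $a\ge2$, we also have
$$
U=\mathsf n(\zeta-a/2)\int_{-a/2}^{a/2}e^{-x^2/2}\cosh\big(x(\zeta-a/2)\big)\,dx\ge\mathsf n(\zeta-a/2).
$$
Hence $\mathcal LU\le(R+\epsilon a)e^{v/2-a^2/8}\,U$. The integral of this rate in $u$ is
$$
\int_{2\sqrt v}^\infty\Big(1+\frac{\epsilon a}{R}\Big)e^{v/2-a^2/8}\,da\le2+4\Xi .
$$

To join the two stages, note that $S\ge mU$, $1-S\ge(1-m)U$ and $H(\omega)\ge\frac12\min(\omega,m)(1-\omega)$. Treating $S\le1/2$ and $S>1/2$ separately gives $H(S)\ge mU/4$. Apply Lemma C.1 starting from (14), evaluate at $\zeta=a/2$, and let $u\to\infty$. This yields
$$
\mathbb E\big[g(z_0)\mathbf 1_{z_1=R}\big]\ge c\,m\,e^{-C\Xi\log(e/\theta)}. \tag{15}
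$$

**The round trip.** The forecast density is $f=1+(\mathbf 1_{\{R\}}-m)/(1-m)$. Therefore $\pi_\epsilon(\{R\})=m+\Delta$, where
$$
\Delta=\frac{\mathrm{Var}\big(\mathbb P(z_1=R\mid z_0)\big)}{1-m}\le m .
$$
Since $\mathbb E\,g(z_0)^2\le2\theta$, Cauchy–Schwarz and (15) give $\Delta\ge c\,m^2\theta^{-1}e^{-C\Xi\log(e/\theta)}$. Finally, (3) gives
$$
\mathrm{KL}(\pi_\epsilon\|\mathbb P_\infty^y)\ge m\,\varphi(1+\Delta/m)\ge\frac{3\Delta^2}{8m}. \qquad∎
$$

With $R=r_v$, this prior belongs to $\mathcal P(r)$.

For (a), take $\theta=1$. Then $\mathcal R(\epsilon)\ge c\exp(-3v-C\epsilon\sqrt v/r_v)$, and we optimize over $v$.

For (b), take $R=\epsilon\log^{3/2}\epsilon$, $v=\nu\log R$ and $\theta=m$. Then $\Xi\log(e/\theta)=\Xi(1+v)$ stays bounded, so $\mathcal R(\epsilon)\ge c_\nu m=c_\nu R^{-\nu}$. ∎

### C.4 Lower Bound in Theorem 3.3(c)

**Proposition C.4.** *Consider the linear interpolant, and fix $\epsilon>0$ and $\iota\in(0,1/16)$. The following holds for all sufficiently large $L$ and $M$, with thresholds depending only on $\epsilon$ and $\iota$. Let $Q$ be continuous and nondecreasing, with $\mathbb E\,Q(G)^2<\infty$ and*
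$$
Q(x')-Q(x)\ge M(x'-x)\qquad\text{for }L/2\le x\le x'\le L .
$$
*If $\mathbb P_\infty=\mathbb P^y_\infty=\mathrm{Law}(Q(G))$, then $\eta(\epsilon)\ge(1-9\iota)^2$.*

*Proof.* Say that a variable $Z$ has *scale* $\kappa$ if $\mathbb Ee^{aZ}\le e^{a^2\kappa^2/2}$ for all real $a$. By Hölder's inequality, scales add under sums, with no independence required.

Choose $t_*$ with $u_*:=u_{t_*}=\iota^2/(8\epsilon)$, and put $Y=z_{t_*}/t_*$. Define an increasing function $h$ by $\mathbb P(Y>x)=\bar\Phi(h(x))$.

First apply (5) to $w=\bar\Phi^{-1}(S_t(z))$. The drift vanishes, and $|\partial_zw|\le1/\alpha_t$ by (12). Each stochastic integral over $[0,t_*]$ has quadratic variation at most $u_*$. Thus $h(Y)-z_0$ has scale $\sqrt{2\epsilon u_*}=\iota/2$.

Next apply (5) to $w=z/t$. Since $tb_t(z)-z=-\mathbb E[G\mid z]$,
$$
z_1-Y=-\int_{t_*}^1\frac{\mathbb E[G\mid z_t]}{t^2}\,dt+\sqrt{\epsilon/2}\int_{t_*}^1\frac{dW_t+d\widehat W_t}{t}.
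$$
Each conditional mean has scale $1$ by Jensen's inequality. So $z_1-Y$ has scale $\kappa=1/u_*+\sqrt{2\epsilon/u_*}$.

Let $z'$ be a copy of $z$ with $z_0'=z_0$, conditionally independent of $z$ given $z_0$. Outside an event of probability $8e^{-2L^2}$, both copies satisfy
$$
|h(Y)-z_0|\le\iota L,\qquad|z_1-Y|\le2\kappa L. \tag{16}
$$
Assume $M\ge2\kappa/\iota$ and set $x_j=Q((1-j\iota)L)$ for $0\le j\le8$. Consecutive points are at least $2\kappa L$ apart. For large $L$,
$$
\begin{aligned}
\mathbb P(Y>x_1)&\le\bar\Phi((1-2\iota)L)+2e^{-2L^2}\le\bar\Phi((1-3\iota)L),\\
\mathbb P(Y>x_7)&\ge\bar\Phi((1-6\iota)L)-2e^{-2L^2}>\bar\Phi((1-5\iota)L).
\end{aligned}
$$
Hence $h(x_1)\ge(1-3\iota)L$ and $h(x_7)<(1-5\iota)L$. Under (16),
$$
z_1\ge x_0\ \Rightarrow\ Y\ge x_1\ \Rightarrow\ h(Y')\ge(1-5\iota)L\ \Rightarrow\ Y'>x_7\ \Rightarrow\ z_1'>x_8 .
$$

Take $\hat\pi=\mathbb P_\infty(\,\cdot\mid x\ge x_0)$, whose entropy is $-\log\bar\Phi(L)\sim L^2/2$. The output $\pi_\epsilon$ is the law of $z_1'$ given $z_1\ge x_0$. For $A=(x_8,\infty)$, we have
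$$
\pi_\epsilon(A)\ge1-\frac{8e^{-2L^2}}{\bar\Phi(L)}=1-o(1),\qquad\mathbb P_\infty(A)=\bar\Phi((1-8\iota)L).
$$
Data processing gives $\mathrm{KL}(\pi_\epsilon\|\mathbb P_\infty)\ge\pi_\epsilon(A)\log(1/\mathbb P_\infty(A))-\log2$. The ratio of the two entropies is thus at least $(1-8\iota)^2-o(1)$ as $L\to\infty$. ∎

Suppose $\sup_vr_v/\sqrt v=\infty$. Put $L=\sqrt{8v}$, $M=2r_v/L$ and
$$
Q(x)=M\min\{(x-L/2)_+,\,L/2\}.
$$
Then $0\le Q\le r_v$ and $\mathbb P(Q(G)>0)\le e^{-v}$, so the prior lies in $\mathcal P(r)$. Along a suitable sequence of $v$, both $L$ and $M$ diverge. Letting $\iota\to0$ completes the proof of Theorem 3.3. ∎

**Remark C.5.** If $Q'(x)\to\infty$ as $x\to\infty$, the proposition applies to one fixed prior for every $\epsilon$ and $\iota$. That prior has $\eta(\epsilon)=1$ for all $\epsilon$. This covers the Laplace and Student priors of Section 4.2.

## D Partial Inversion

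We prove Theorem 3.4. Write $t_0=t_{\min}$, and let $g^\epsilon\rho^y_{t_0}$ be the law produced by the backward SDE. This is well defined because $p_{t_0}$ and $p^y_{t_0}$ are positive. Put $k=p_{t_0}/p^y_{t_0}$.

**Part (a).** For every Borel set $A$ and every $M>0$,
$$
\int_Ag^\epsilon\,d\rho^y_{t_0}\le M\rho_{t_0}(A)+\int(f-M)_+\,d\mathbb P_\infty .
$$
So the family $(g^\epsilon)$ is uniformly integrable. For each $\iota>0$, every $g^\epsilon$ is therefore within $\iota$ in $L^1$ of a density bounded by a constant independent of $\epsilon$.

Apply Proposition B.1 to these bounded densities, using a $\delta$-core of $\mathbb P_\infty^y$ with bounded support. By Lemma 2.1, $\Lambda\to\infty$. Their remainders are $O(\delta)$ uniformly in $\epsilon$, so their output entropies tend to zero. Pinsker's inequality and $L^1$ contraction then give convergence in total variation, on letting $\iota\to0$.

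If $f\le M$, then $g^\epsilon\le Mk$ and $\varphi(g^\epsilon)\le1+\varphi(Mk)$. This bound is integrable, since
$$
\mathrm{KL}(\rho_{t_0}\|\rho^y_{t_0})\le\mathrm{KL}(\mathbb P_\infty\|\mathbb P_\infty^y)<\infty .
$$
Hence the entropies of $g^\epsilon$ are bounded, and $\sup_\epsilon\mathcal T_\delta(g^\epsilon)\to0$ as $\delta\to0$. Proposition B.1 gives convergence in entropy.

**Part (b).** We have $\mathbb P_\infty\le M\,\mathbb P^y_\infty$ for some $M$, so $k\le M$. Consequently,
$$
\int\varphi(g^\epsilon)\,d\rho^y_{t_0}\le\mathrm{KL}(\hat\pi\|\mathbb P_\infty)+\log M .
$$
Apply Remark B.3 to the posterior run from $t_0$ to $T$. Let $\epsilon\to\infty$, then $\theta\to0$ and $T\to1$.

**Part (c).** If $\hat\pi=\mathbb P_\infty$, then $g^\epsilon=k$ for every $\epsilon$. After a reflection, we may assume that $h=d\mathbb P_\infty/d\mathbb P_\infty^y$ is strictly increasing. Under the posterior interpolant, $k(z)=\mathbb E[h(X)\mid z]$, so
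$$
k'(z)=\frac{\beta_{t_0}}{\alpha_{t_0}^2}\,\mathrm{Cov}\big(h(X),X\mid z\big)>0 .
$$
It follows that $F(z)=\int_z^\infty(k-1)\,d\rho^y_{t_0}$ is a strictly concave function of $S^y_{t_0}(z)$ that vanishes at $0$ and $1$. Thus $F\ge A\,S^y_{t_0}(1-S^y_{t_0})$ for some $A>0$. Proposition C.2 and Pinsker's inequality give, for every $\iota>0$,
$$
\mathrm{KL}(\pi_{t_0,\epsilon}\|\mathbb P^y_\infty)\ge c_2\exp\Big(-2\epsilon\int_{t_0}^1\gamma_t^y\,dt-2\epsilon\iota\Big),
$$
with $c_2>0$ independent of $\epsilon$. Together with (b), this proves (c). ∎
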